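# Data Sharing with Mutual Vetoes over Differential Privacy Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Donahue, Sen, Zhao and Ziani showed that a data-sharing coalition is polynomially inefficient when its members choose their own privacy levels, and that a designer who imposes one level removes the loss. We ask whether the members can do the designer's job themselves. Each player announces her own level, and any member who would be better off without her may veto her. Suppose that privacy costs scale as $|S|^\alpha$ in a coalition $S$, with $\alpha<1/2$. We show that the price of stability is constant if and only if $\alpha>0$, that is, exactly when additional members make privacy *worse*. Raising everyone's privacy costs can therefore make everyone polynomially better off. If announced levels scale with the coalition as $|S|^\beta$, the threshold moves to $\alpha+\beta>0$. A single rule, which uses no payments, no imposed level and no parameter of the instance, then has a constant price of stability in every regime. For identical costs and $\alpha>-1$, it comes within 5% of the social optimum in large populations. The efficient equilibrium is unique, and all players but at most one choose the same level in it.

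## 1 Introduction

Organizations that pool sensitive data often protect it by adding noise before they share it. Noise protects the member who adds it and harms everyone who uses the pooled estimate, so members add too much.

Bassily et al. [2] measure this loss in a model of mean estimation with $n$ players. Their model has an exponent $\alpha$ that describes how privacy costs change with the size of the coalition. It is negative when aggregation amplifies privacy, zero in the local model, and positive when each member is a possible source of leaks. For $\alpha<1/2$, they prove that letting players choose their own levels has a price of stability of order $n^{\min\{2/3,(1-2\alpha)/3\}}$. A designer who fixes a common level brings this down to a constant. They conclude that individual control over privacy levels is the main cause of the loss.

The designer's standard works because a player who falls short of it is kept out. A cooperative without a designer has only its members to do this, and they may prefer a noisy report to no report. Would the members ever want to exclude a free rider? If so, what standard would they end up enforcing, and how good would it be?

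We keep the estimator and the costs of [2], and let members see each other's levels before membership is final. Exclusion turns out to be credible at a nearly optimal noise level, provided that an additional member raises the privacy cost of the others. Players can thus keep control of their own levels at only a constant loss.

**Summary of contributions.**

- In Section 3, we define a game in which players pledge privacy levels and may then veto one another. Pledges are either fixed ($\beta=0$) or scale with the coalition as $|S|^\beta$.
- In Section 4, we show that for $\alpha+\beta\le0$, vetoes do not improve the order of the social cost or of the variance.
- In Section 5, we show that for $\alpha+\beta>0$, the grand coalition is stable at levels of the socially optimal order. Every other stable outcome is polynomially worse for every player. This holds for heterogeneous costs and for any order of vetoes.
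- In Section 6, we compute the price of stability, including its leading constant. We deduce that leakage can help everyone, and we give an approximate equilibrium that needs no knowledge of other players' costs.

### 1.1 Related work

**Strategic noise addition.** Gast et al. [13] and Roussillon et al. [18] study equilibria in which data sources choose their own precision. Chessa et al. [8] show that an analyst can improve accuracy by imposing a minimum precision. The closest work is [2], whose model and benchmarks we use. Its Remark 1 argues that the inefficiency does not depend on the notion of stability, and names individual stability as an example. That argument applies when levels are chosen for a given membership. Here, a veto applies to a player together with her level.

**Incentives without money.** Karimireddy et al. [17] and Chen et al. [7] deter free riding through a server that commits to degrading a free rider's output. Pledges that scale with participation are related to Guttman's matching contributions [14], although ours do not respond to how much anyone else contributes.

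**Clubs and exclusion.** Our veto is the consent requirement of individual stability in hedonic games [11, 4]. Donahue and Kleinberg [10] use hedonic games to model federated learning. Balancing a marginal member's contribution against the crowding she causes goes back to Buchanan [6]. Hirshleifer and Rasmusen [15] study the credibility of ostracism in repeated games, and expulsion and restricted entry have been studied experimentally [9, 1].

**Novelty of this work.** To our knowledge, these are the first constant bounds for the model of [2] in which players choose their own levels. The new observation is that indifference toward the marginal member, which in club theory determines the size of the club, here determines the amount of noise, and does so at the efficient order.

## 2 Differential Privacy Preliminaries

A randomized report of $X\in[0,1]$ is *$\epsilon$-differentially private* if changing $X$ changes the probability of any event by a factor of at most $e^\epsilon$. Adding Laplace noise of scale $1/\epsilon$ achieves this and adds variance $2/\epsilon^2$ [12]. In our game, pledges and vetoes do not depend on the data, and a vetoed player releases no data.

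## 3 Model

**Players and burdens.** We follow [2]. There are $n$ players with i.i.d. data points in $[0,1]$ of variance $\sigma^2>0$. Their cost parameters are common knowledge and satisfy
$$0<c_{\min}\le c_1\le\dots\le c_n\le c_{\max}.$$
Let $\kappa=c_{\max}/c_{\min}$. In a coalition $S$ of size $k\ge2$, each member $i$ reports at level $\epsilon_i$, and the reports are averaged. Her *burden* is
$$B_i=\underbrace{\frac{\sigma^2}{k}+\frac{2}{k^2}\sum_{l\in S}\frac1{\epsilon_l^2}}_{\mathsf{Var}}+c_ik^\alpha\epsilon_i .$$
An outsider has burden $\sigma^2$. The social cost $\mathsf{SC}$ is the sum of all $n$ burdens. In a fixed coalition, $B_i$ is strictly convex in $\epsilon_i$ and is minimized at the *selfish level*
$$\epsilon_i^d(k)=\left(\frac{4}{c_ik^{2+\alpha}}\right)^{1/3}.$$

For $\alpha\ge1/2$, sharing nothing is already within a constant factor of optimal [2]. We therefore assume that $-1\le\alpha<1/2$. Asymptotic notation may depend on $\alpha,\beta,\sigma^2,c_{\min},c_{\max}$ and on nothing else.

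**A simple illustration.** Suppose that all players have cost $c$ and use level $\epsilon$, and that $\alpha>0$. The $n$-th member lowers the variance by about $2/(n\epsilon)^2$. She also raises each other member's privacy cost by about $\alpha c\epsilon n^{\alpha-1}$. The two effects cancel at
$$\epsilon\approx\left(\frac{2}{\alpha c\,n^{1+\alpha}}\right)^{1/3}.$$
At this level, a member who adds any further noise is no longer wanted. The level is $(2\alpha)^{-1/3}$ times the socially optimal one, whereas the selfish level is too small by a factor $n^{1/3}$.

### 3.1 Coalition Formation with Vetoes

Fix $\beta\ge0$. The game has three stages.

1. Each player either stays out or applies with a *pledge* $e_i>0$. She thereby agrees to use level $\epsilon_i=e_it^\beta$ if she ends up in a coalition of size $t$. Write $B_i(T)$ for her resulting burden in a set $T\ni i$.
2. In a set $T$ with $|T|\ge3$, member $i$ *objects* to member $j\ne i$ if $B_i(T\setminus j)<B_i(T)$. Start from the set of applicants. While there is an objection, one player who faces an objection is *vetoed* and removed.
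3. The remaining players share their data, if there are at least two of them.

The rule that selects which veto comes first is fixed but arbitrary. All results hold for every such rule. As in [2], we assume that players can be held to the levels they announce.

For $\beta=0$, a pledge is just a privacy level. For $\beta=1/2$, each member's noise variance is proportional to $1/t$, as when a fixed amount of noise is split among clients in distributed differential privacy [16]. Scaling is of no use without vetoes, since a member of a given coalition would rescale her pledge to reach her selfish level.

**Definition 1 (Veto-stable coalition).** A coalition $S$ with pledges $(e_i)_{i\in S}$ is *veto-stable* if, when exactly the players in $S$ apply with these pledges:

- no member objects to another; and
- no player can strictly lower her final burden by changing her own first-stage action.

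The second condition covers leaving, entering and changing a pledge. It accounts for all the vetoes that the change sets off.

### 3.2 The Baseline

Let $\bar c=\frac1n\sum_ic_i$ and $M=\frac1n\sum_ic_i^{2/3}$. By Lemma 1 and Theorem 1 of [2], for large $n$ a planner who controls membership and levels forms the grand coalition and obtains
$$\mathsf{SC}_c=\sigma^2+\frac{3M}{2^{1/3}}\,n^{2(1+\alpha)/3},\qquad \mathsf{Var}_c=\frac{\sigma^2}{n}+\frac{M}{2^{1/3}}\,n^{(2\alpha-1)/3}.\tag{1}$$
The prices of stability $\mathsf{PoS}(\mathsf{SC})$ and $\mathsf{PoS}(\mathsf{Var})$ are the ratios to (1) of the values at the veto-stable coalition of least social cost. If no coalition is stable, we use the outcome with no sharing.

### 3.3 When Does a Member Object?

Set $p=2+2\beta$, $\delta=\alpha+\beta$, $w_i=2/e_i^2$ and $\theta_i=c_ie_i$. For $|T|=t$,
$$B_i(T)=\frac{\sigma^2}{t}+t^{-p}\sum_{l\in T}w_l+\theta_it^{\delta}.$$
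Thus $\delta>0$ means that an additional member raises the others' privacy costs. Let $\bar w_U$ be the average of $w_l$ over $U$, and define
$$s_t=\frac{\sigma^2t^{p-1}}{t-1},\qquad a_t=(t-1)\left[\Big(\frac{t}{t-1}\Big)^p-1\right],\qquad D_t=t^p\big(t^\delta-(t-1)^\delta\big).$$

**Lemma 1.** *In a set $T$ of size $t\ge3$, member $i$ does not object to $j$ if and only if*
$$w_j\le s_t+a_t\,\bar w_{T\setminus j}-D_t\theta_i.\tag{2}$$
*Moreover:*

1. *$a_t$ decreases to $p\ge2$, and $s_t\sim\sigma^2t^{p-2}$.*
2. *$D_t$ has the sign of $\delta$. If $\delta>0$, then $D_t\sim\delta t^{p+\delta-1}$.*
3. *If $\delta>0$, $3\le t\le k$ and $D_k\theta\ge s_k$, then $D_t\theta-s_t\le D_k\theta-s_k$.*

## 4 What Happens When Additional Members Are Harmless?

We start with $\delta\le0$. For fixed pledges, this covers the local model and every regime with amplification. Write
$$L_n=\min\{1,n^{(2\alpha+1)/3}\}.$$
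This is the order of the best equilibrium variance without vetoes [2].

**Theorem 1.** *If $\alpha+\beta\le0$, every veto-stable coalition of size $k$ has*
$$\mathsf{Var}\ge(c_{\min}^2/2)^{1/3}\,k^{(2\alpha+1)/3}.$$
*In particular, every player has burden $\Omega(L_n)$.*

*Proof sketch.* By (2), a member may add twice the average noise variance of the others without facing an objection. The least noisy member is therefore unconstrained. Any vetoes that she sets off by adding noise are in her own interest. So her level is at most her selfish level, and all other levels are at most hers. ∎

## 5 What Happens When Additional Members Are Costly?

Now let $\delta>0$. In (2), the strictest member is the one with the largest $\theta_i$.

### 5.1 Which Standard Do the Members Enforce?

**Definition 2 (Tight pledges).** The pledges of a coalition $S$ of size $k\ge3$ are *tight* if, for every $j\in S$,
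$$w_j=s_k+a_k\bar w_{S\setminus j}-D_k\max_{i\in S\setminus j}\theta_i .$$

Under tight pledges, each member adds exactly as much noise as the others will tolerate. The resulting level depends on
$$r=\frac{\alpha+\beta}{1+2\beta}\in\Big(0,\frac12\Big).$$

**Lemma 2.** *Let $\delta>0$ and $|S|=k\ge3$. Let $h$ be a member with the highest cost $c'$, and let $c''$ be the highest cost in $S\setminus h$. Then $S$ has exactly one tight profile, and it has the following properties.*

- *All members other than $h$ make the same pledge $x$, and $h$ pledges some $y\in[xc''/c',\,x]$.*
- *For some $\gamma\in[c'',c']$,*
$$s_k+(a_k-1)\frac2{x^2}=D_k\gamma x.\tag{3}$$
- *The common level $\epsilon=xk^\beta$ is $\Theta(k^{-(1+\alpha)/3})$. If $\alpha>-1$, then as $k\to\infty$,*
$$\epsilon\sim\left(\frac{2}{r\gamma k^{1+\alpha}}\right)^{1/3}.$$

Players with different costs thus arrive at a common level, and it has the same order as the level imposed by the designer in [2].

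An objection concerns only one member at a time. The next lemma shows that at tight pledges nobody wants to remove a group either. In the language of [3], $S$ is a top coalition among its own subsets.

**Lemma 3.** *Suppose that $|S|\ge3$, that all members but one pledge $x$, that the last pledges $y\le x$, and that there is no objection in $S$. Then $B_i(S)\le B_i(T)$ whenever $i\in T\subseteq S$ and $|T|\ge2$.*

### 5.2 Which Coalitions Are Stable?

**Theorem 2.** *Let $\alpha+\beta>0$, and let $n$ be sufficiently large.*

1. *The grand coalition with its tight pledges is veto-stable. Its variance and every player's burden are $\Theta(n^{(2\alpha-1)/3})$.*
2. *In every other veto-stable outcome, the variance and every player's burden are $\Omega(L_n)$. If $\alpha>-1/2$, the coalition in such an outcome has size $O(1)$.*

*Proof sketch.* At tight pledges, a player who adds noise becomes the only one who faces an objection, so she is vetoed. A player who removes noise may set off many vetoes. If few members remain, her variance is too high. If many remain, she was already above her selfish level, and Lemma 3 shows that the smaller coalition does not help her.

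For the second part, consider a coalition that is not tight. Some member has slack, so her level is at most her selfish level. The others tolerate her only if they are comparably noisy. A large tight coalition that omits a player is not stable either, because she can enter at twice the common pledge and survive every veto that follows. ∎

The veto that deters a free rider remains attractive to members who look ahead.

**Claim 1.** *Let $\delta>0$ and $\alpha>-1$, and let $n$ be sufficiently large. At the tight pledges of the grand coalition, there is no objection in any set $[n]\setminus j$.*

So a member who objects to a free rider strictly gains from vetoing her, and no further veto follows.

## 6 A Comparative Analysis across Mechanisms

### 6.1 Price of Stability with Vetoes

Define
$$\rho(r)=\frac{1+r}{3}\left(\frac4r\right)^{1/3}.$$
This function decreases on $(0,1/2]$, with $\rho(1/4)<1.05$ and $\rho(1/2)=1$.

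**Theorem 3.** *For every $\alpha\in[-1,1/2)$ and $\beta\ge0$:*

- *If $\alpha+\beta\le0$, both prices of stability are $\Omega\big(n^{\min\{2/3,(1-2\alpha)/3\}}\big)$.*
- *If $\alpha+\beta>0$, both are $\Theta(1)$. If in addition $\alpha>-1$, then with $\gamma\in[c_{n-1},c_n]$ from Lemma 2,*
$$\mathsf{PoS}(\mathsf{SC})\sim\frac{4^{1/3}(r\gamma+\bar c)}{3(r\gamma)^{1/3}M}\le(1+o(1))\,\rho(r)\,\kappa^{2/3},\qquad \mathsf{PoS}(\mathsf{Var})\sim\frac{(2r\gamma)^{2/3}}{M}.$$

The table compares the resulting orders. For $\alpha\ge-1/2$ the lower bound is tight, because a stable coalition has $\mathsf{SC}\le n\sigma^2$ and $\mathsf{Var}\le\sigma^2$.

| Regime | No veto [2] | Veto, $\beta=0$ | Veto, $\beta>1$ | Designer [2] |
|---|---|---|---|---|
| $-1\le\alpha\le-\frac12$ | $\Theta(n^{2/3})$ | $\Omega(n^{2/3})$ | $\Theta(1)$ | $\Theta(1)$ |
| $-\frac12<\alpha\le0$ | $\Theta(n^{(1-2\alpha)/3})$ | $\Theta(n^{(1-2\alpha)/3})$ | $\Theta(1)$ | $\Theta(1)$ |
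| $0<\alpha<\frac12$ | $\Theta(n^{(1-2\alpha)/3})$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

The bound proved in [2] for a designer who knows the costs is $\kappa^{2/3}$. Ours is larger only by the factor $\rho(r)$. The single choice $\beta=5/2$ gives $r>1/4$, and hence $\rho(r)<1.05$, for all $\alpha\in(-1,1/2)$. In the local model, $\beta=1/2$ already gives $r=1/4$. As $\beta$ grows, $\rho(r)$ tends to $1$.

For identical costs, the two prices converge to $\rho(r)$ and $(2r)^{2/3}<1$. The remaining inefficiency thus has the opposite sign to that in [2]: players add too *little* noise, and their estimate is more accurate than the planner's.

### 6.2 Can Leakage Help?

Raising $\alpha$ raises every member's burden in every coalition and at every profile of levels. As in Braess's paradox [5], the effect in equilibrium can be the reverse.

**Corollary 1.** *Let $\beta=0$, $0<\alpha<1/2$ and $\alpha-1<\alpha'\le0$. Every player's burden in the best veto-stable outcome under $\alpha$ is smaller, by a factor polynomial in $n$, than her burden in any veto-stable outcome under $\alpha'$.*

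For example, leakage at rate $|S|^{1/4}$ yields burdens $\Theta(n^{-1/6})$. In the local model, and even with amplification at rate $|S|^{-1/2}$, all burdens are $\Omega(1)$.

### 6.3 What If Costs Are Private?

Suppose that only the bound $c_{\max}$ is known. A member needs only her own cost and the public pledges to decide whether she objects. Let $x^*$ be the unique solution of (3) with $k=n$ and $\gamma=c_{\max}$.

**Theorem 4.** *Let $\alpha+\beta>0$, let $n$ be sufficiently large, and let every player pledge $x^*$. For every cost profile, there is no objection and all burdens are $\Theta(n^{(2\alpha-1)/3})$. No player can lower her burden by more than a fraction $O(1-c_{n-1}/c_{\max})$ by changing her first-stage action.*

If costs are i.i.d. and $c_{\max}$ is the top of their support, this fraction tends to zero in probability.

## 7 Conclusion and Future Work

Individual control over privacy levels is compatible with efficient data sharing. It suffices that levels are announced before membership is final, that members can refuse a partner who makes them worse off, and that an additional member carries a privacy cost. Leakage supplies this cost on its own, and pledges that scale with the coalition supply it in the other regimes.

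**Future work.** Like those of [2], our bounds concern the best pure equilibrium. That equilibrium places each member exactly at the limit of what the others tolerate, and we do not claim that natural dynamics converge to it. Our game also permits a veto only when some member objects. It would be interesting to allow pre-emptive vetoes, in which a player removes a useful member in order to protect herself. Other directions are majority voting, weighted estimators and several competing coalitions.

## A Proofs of Results in Section 3

### A.1 Proof of Lemma 1

Direct substitution gives
$$t^p\big(B_i(T\setminus j)-B_i(T)\big)=s_t+a_t\bar w_{T\setminus j}-w_j-D_t\theta_i,$$
which proves (2).

With $z=1/(t-1)$, we have $a_t=((1+z)^p-1)/z$. By convexity, this decreases to $p$ as $z$ decreases to $0$. The remaining statements in parts 1 and 2 are immediate.

For part 3, write
$$D_t=\delta\int_0^1t^p(t-u)^{\delta-1}\,du,\qquad \frac{D_t}{s_t}=\frac{\delta}{\sigma^2}\int_0^1t(t-1)(t-u)^{\delta-1}\,du.$$
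For $t\ge2$, the logarithmic derivative in $t$ of $(t-u)^{\delta-1}$ exceeds $-1/(t-1)$. Those of $t^p$ and $t(t-1)$ are at least $1/(t-1)$. So $D_t$ and $D_t/s_t$ are increasing. Since $\theta\ge s_k/D_k$,
$$D_t(\theta-s_t/D_t)\le D_t(\theta-s_k/D_k)\le D_k(\theta-s_k/D_k).\qquad∎$$

## B Proofs of Results in Section 4

### B.1 Proof of Theorem 1

Let $m$ have the highest pledge in the stable coalition $S$. We claim that $e_mk^\beta\le\epsilon_m^d(k)$.

Suppose not. Let $m$ switch to a pledge $e'<e_m$ that is close enough to $e_m$ that $e'k^\beta>\epsilon_m^d(k)$ and $w'=2/e'^2\le2w_m$. This strictly lowers her burden in $S$. We show that vetoes cannot undo the gain.

*She is never vetoed.* Since $D_t\le0$, in any $T\subseteq S$ containing $m$ the right side of (2) for $j=m$ is at least $2\bar w_{T\setminus m}\ge2w_m\ge w'$.

*Every veto benefits her.* Suppose that there is a veto, so that $k\ge3$, and let $j$ be the first player removed. No $i\in S\setminus\{j,m\}$ objects to $j$, because she did not object before and $\bar w_{S\setminus j}$ has increased. So $m$ objects to $j$.

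Comparing (2) for $m$ and for $i$ gives $D_kc_me'>D_k\theta_i$ for all $i\in S\setminus\{j,m\}$. Hence $\delta<0$, and $c_me'<\theta_i$ for all these $i$. In every later set $D_t<0$, so the right side of (2) is smallest when the objector is $m$. Thus $m$ shares every later objection, and each veto lowers her burden.

The deviation is therefore profitable, which proves the claim. All levels in $S$ are then at most $(4/(c_{\min}k^{2+\alpha}))^{1/3}$, so
$$\mathsf{Var}\ge\frac2k\left(\frac{c_{\min}k^{2+\alpha}}4\right)^{2/3}=(c_{\min}^2/2)^{1/3}k^{(2\alpha+1)/3}.$$
Finally, $k^{(2\alpha+1)/3}\ge L_n$, and outsiders have burden $\sigma^2$. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Lemma 2

Drop the subscript $k$. Put $w(x)=2/x^2$, $W=\sum_{l\in S}w_l$ and $b=1+a/(k-1)>1$.

**Structure.** Tightness is equivalent to
$$bw_j=s+\frac{aW}{k-1}-D\max_{i\ne j}\theta_i\quad\text{for all }j\in S.$$
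In a tight profile, let $h$ maximize $\theta_i$. The right side is the same for all $j\ne h$, and it is at least as large for $j=h$. So the members other than $h$ share a pledge $x$, and $h$ pledges some $y\le x$. Since $c_hy\ge c_ix$ for all $i\ne h$, player $h$ has the highest cost.

Tight profiles therefore correspond to pairs $(x,y)$ with $y\le x$, $c'y\ge c''x$ and
$$w(y)=s+aw(x)-Dc''x,\qquad b\big(w(y)-w(x)\big)=D(c'y-c''x).\tag{4}$$

**Existence and uniqueness.** The function $g(x)=s+(a-1)w(x)-Dc''x$ decreases strictly from $+\infty$ to $-\infty$. Let $x_0$ be its root. The first equation in (4) reads $w(y)=w(x)+g(x)$, so $y\le x$ requires $x\le x_0$. On $(0,x_0]$, this equation defines a continuous, strictly increasing function $y(x)\le x$ with $y(x_0)=x_0$.

The second equation becomes
$$Dc'y(x)=Dc''x+bg(x)=bs+b(a-1)w(x)-(b-1)Dc''x .$$
The left side increases from $0$ to $Dc'x_0$. The right side decreases strictly from $+\infty$ to $Dc''x_0\le Dc'x_0$. So there is exactly one solution in $(0,x_0]$. It satisfies $c'y\ge c''x$ because $g(x)\ge0$. If $c'=c''$, the solution is $x=y=x_0$, so the choice of $h$ does not matter.

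**Size of the level.** We have
$$0\le g(x)\le bg(x)=D(c'y-c''x)\le D(c'-c'')x,$$
which gives (3). Substitute $x=\epsilon k^{-\beta}$ in (3) and divide by $k^{2\beta}$. By Lemma 1,
$$(1+o(1))\,\sigma^2+(1+2\beta+o(1))\frac{2}{\epsilon^2}=(\delta+o(1))\,\gamma k^{1+\alpha}\epsilon .$$
Since $k^{1+\alpha}\ge1$, this forces $\epsilon=O(1)$. The left side is then $\Theta(\epsilon^{-2})$, so $\epsilon=\Theta(k^{-(1+\alpha)/3})$. If $\alpha>-1$, then $\epsilon\to0$ and the term $\sigma^2$ is negligible, which gives the stated constant. ∎

### C.2 Proof of Lemma 3

Let $k=|S|$, let $h$ be the member who pledges $y$, and put $w=2/x^2\le w_h$. Fix $i$ and define
$$\phi(t)=\sigma^2t^{-1}+wt^{1-p}+\theta_it^\delta,\qquad\psi(t)=\phi(t)+(w_h-w)t^{-p}.$$
Then $B_i(T)=\psi(|T|)$ if $h\in T$, and $B_i(T)=\phi(|T|)$ otherwise. Both functions are convex in $\log t$. If such a function $F$ has $F(k-1)\ge F(k)$, then $F(t)\ge F(k-1)$ for all $t\le k-1$.

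Since $k\ge3$, there is a member outside $\{i,h\}$, and $i$ does not object to her. So $\psi(k-1)\ge\psi(k)$, which settles the case $h\in T$.

If $h\notin T$, then $i\ne h$, and $i$ does not object to $h$. So $\phi(k-1)\ge\psi(k)\ge\phi(k)$. It follows that $\phi(|T|)\ge\phi(k-1)\ge\psi(k)$. ∎

### C.3 Proof of Theorem 2

Call a profile on $k$ players *nearly uniform* if all but one pledge $x$, the remaining player $h$ pledges $y\in[x/\kappa,x]$, and $x$ solves (3) for some $\gamma\in[c_{\min},c_{\max}]$. Tight profiles are nearly uniform.

Put $w=2/x^2$, so that $w\le w_h\le\kappa^2w$. The last step of Appendix C.1 used only (3), so $xk^\beta=\Theta(k^{-(1+\alpha)/3})$. Hence
$$k^{1-p}w=\Theta(k^{(2\alpha-1)/3}),\qquad xk^\delta=\Theta(k^{(2\alpha-1)/3}),\qquad D_kx=\Theta(w),\qquad s_k=O(w).\tag{5}$$
In particular, the variance and all members' burdens are $\Theta(k^{(2\alpha-1)/3})$, which tends to zero. We prove three claims and then combine them.

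**Claim 2 (Raising a pledge does not pay).** *Let $n$ be large, and take a nearly uniform profile on $[n]$ with no objection. If $j$ raises her pledge, her new burden $B'_j(T)$ in any $T\ni j$ with $|T|\ge2$ is at least her original burden $B_j([n])$.*

*Proof.* Suppose that $B_j'(T)<B_j([n])$, and let $t=|T|$. The other members of $T$ have $w_l\ge w$, so
$$B_j'(T)\ge(t-1)t^{-p}w\ge t^{1-p}w/2.$$
By (5), $B_j([n])=O(n^{1-p}w)$. Hence $t=\Omega(n)$.

At her original pledge, her level in $T$ would be $e_jt^\beta=\Omega(n^{-(1+\alpha)/3})$. For large $n$, this exceeds $\epsilon_j^d(t)=O(n^{-(2+\alpha)/3})$. Raising the pledge therefore raises her burden in $T$. With Lemma 3, we get $B_j'(T)\ge B_j(T)\ge B_j([n])$, a contradiction. ∎

**Claim 3 (Slack implies high variance).** *A veto-stable coalition of size $k\ge3$ whose pledges are not tight has $\mathsf{Var}=\Omega(k^{(2\alpha+1)/3})$.*

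*Proof.* Some $j$ satisfies (2) strictly for all $i\ne j$. If she lowers her pledge slightly, this remains true. The change raises $w_j$ and lowers $\theta_j$, so it only relaxes the inequalities (2) that concern objections to other members. Hence no veto occurs, and stability requires $\epsilon_j\le\epsilon_j^d(k)$. Therefore
$$k^{1-p}w_j=\frac{2}{k\epsilon_j^2}\ge(c_{\min}^2/2)^{1/3}k^{(2\alpha+1)/3}.$$
On the other hand, (2) and $D_k>0$ give
$$k^{1-p}w_j\le\frac{\sigma^2}{k-1}+\frac{ka_k}{k-1}\,k^{-p}\sum_{l\in S\setminus j}w_l\le\frac32a_3\,\mathsf{Var}.\qquad∎$$

**Claim 4 (Large tight coalitions attract outsiders).** *There is a constant $K\ge3$ such that no tight coalition $S$ of size $k$ with $K\le k<n$ is veto-stable.*

*Proof.* Let an outsider $j$ apply with pledge $2x$, so that $w_j=w/4$. Consider any $T$ with $j\in T\subseteq S\cup\{j\}$ and $t=|T|\ge3$.

*Nobody objects to $j$ in $T$.* Tightness for a member of $S\setminus h$ gives
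$$D_k\theta_h-s_k=(a_k-1)w+\frac{a_k(w_h-w)}{k-1}=(p-1+o(1))\,w>0.$$
By part 3 of Lemma 1, $D_t\theta_h-s_t\le(p-1+o(1))w$ for all $t\le k$, where the $o(1)$ term does not depend on $t$. The same bound holds for $t=k+1$, because $D_{k+1}/D_k\to1$, $s_{k+1}/s_k\to1$, and both $D_k\theta_h$ and $s_k$ are $O(w)$.

Now $\theta_h$ is the largest $\theta_i$ in $S$, and $\bar w_{T\setminus j}\ge w$. So the right side of (2) is at least $pw-(p-1+o(1))w$. This exceeds $w/4$ for large $k$.

*The vetoes stop at size $\Omega(k)$.* Let $l\in T\setminus\{h,j\}$, so that $w_l=w$. We have $\bar w_{T\setminus l}\ge5w/8$ and $a_t\ge2$, and every $\theta_i$ is at most $2c_{\max}x$. An objection to $l$ therefore requires
$$w>\tfrac54w-2c_{\max}xD_t .$$
Since $w=\Theta(xD_k)$ and $D_t=\Theta(t^{p+\delta-1})$, this requires $t\ge\zeta k$ for a constant $\zeta\in(0,1]$. Below that size only $h$ can be vetoed. So the final coalition contains $j$ and has size $t\ge\zeta k-2$.

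By (5), her final burden is at most
$$\sigma^2/t+\kappa^2wt^{1-p}+2c_{\max}x(k+1)^\delta=O(k^{(2\alpha-1)/3}).$$
For large $k$ this is less than $\sigma^2$, so entry is profitable. ∎

**Part 1 of the theorem.** Tight pledges admit no objection, and (5) gives the orders of the variance and the burdens. For large $n$ these burdens are below $\sigma^2$, so leaving or being vetoed is unprofitable. By Claim 2, raising a pledge is unprofitable whatever vetoes follow.

Suppose that $j$ lowers her pledge. In the inequalities (2) that concern objections to $j$, the left side rises and the right side is unchanged. By tightness, someone now objects to her. All the other inequalities are relaxed. So $j$ is the only player who faces an objection, and she is vetoed under every order.

**Part 2 of the theorem.** Take any other veto-stable outcome, with a coalition of size $k$. If $k<K$, then $\mathsf{Var}\ge\sigma^2/K$.

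If $k\ge K$, the pledges are not tight. For $k<n$ this is Claim 4, and for $k=n$ it is the uniqueness in Lemma 2. Claim 3 then gives $\mathsf{Var}=\Omega(k^{(2\alpha+1)/3})=\Omega(L_n)$.

In both cases, every member's burden is at least $\mathsf{Var}$, and every outsider's burden is $\sigma^2$. Finally, no member wants to leave, so $\mathsf{Var}\le\sigma^2$. For $\alpha>-1/2$, this forces $k=O(1)$. ∎

### C.4 Proof of Claim 1

For $\alpha>-1$, the common level tends to zero, so $s_n=o(w)$. By (5), $D_n\theta_i\ge s_n$ for all $i$ when $n$ is large.

Suppose that $j\ne h$. Then $w_j=w$ is the smallest of the $w_l$, so removing $j$ does not lower any of the averages in (2). By parts 1 and 3 of Lemma 1, no right side of (2) decreases. Hence no objection arises.

Suppose that $j=h$, and let $i$ maximize $\theta_i$ over $T=[n]\setminus h$. Tightness gives $B_i(T)=B_i([n])$. By Lemma 3, $i$ has no objection in $T$. All pledges in $T$ are equal and $\theta_i$ is the largest, so by (2) no other member has one. ∎

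## D Proofs of Results in Section 6

### D.1 Proof of Theorem 3

Let $\delta\le0$. By Theorem 1, every stable coalition has $\mathsf{Var}=\Omega(L_n)$ and $\mathsf{SC}=\Omega(nL_n)$. The same holds when nothing is shared. Dividing by (1) gives the bound, since
$$L_n\,n^{(1-2\alpha)/3}=n^{\min\{2/3,(1-2\alpha)/3\}}.$$

Let $\delta>0$. Since $n^{(2\alpha-1)/3}=o(L_n)$, Theorem 2 shows that for large $n$ the tight grand coalition is the best stable outcome. Its variance and social cost have the orders in (1).

If $\alpha>-1$, the term $\sigma^2$ and the exceptional player $h$ contribute only lower-order terms. Lemma 2 then gives
$$\mathsf{Var}\sim\frac{2}{n\epsilon^2}\sim2^{1/3}(r\gamma)^{2/3}n^{(2\alpha-1)/3},$$
$$\mathsf{SC}\sim\frac2{\epsilon^2}+\bar c\,n^{1+\alpha}\epsilon\sim(r\gamma+\bar c)\Big(\frac2{r\gamma}\Big)^{1/3}n^{2(1+\alpha)/3}.$$
Dividing by (1) gives both formulas. The inequality follows from $\bar c\le\gamma+c_{\max}/n$ and $\gamma^{2/3}/M\le\kappa^{2/3}$. ∎

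### D.2 Proof of Corollary 1

Under $\alpha$, Theorem 2 gives burdens $\Theta(n^{(2\alpha-1)/3})$. Under $\alpha'$, Theorem 1 gives burdens $\Omega(\min\{1,n^{(2\alpha'+1)/3}\})$. The hypotheses imply that $2\alpha-1<\min\{0,2\alpha'+1\}$. ∎

### D.3 Proof of Theorem 4

The profile is nearly uniform, so (5) gives the burdens. Let $w=2/(x^*)^2$ and $\eta=1-c_{n-1}/c_{\max}$. By (3), the right side of (2) in the grand coalition equals
$$w+D_nx^*(c_{\max}-c_i)\ge w.$$
So there is no objection. Leaving or being vetoed is unprofitable for large $n$, and raising a pledge is unprofitable by Claim 2.

Suppose that $j$ lowers her pledge to $e'$. She is then the only player who can face an objection. Some other player has cost at least $c_{n-1}$. By (5), $j$ therefore avoids a veto only if
$$2/e'^2\le w+D_nx^*c_{\max}\eta\le(1+C\eta)\,w$$
for a constant $C$. This implies $e'\ge(1-C\eta/2)x^*$. In that case the coalition is unchanged, her accuracy cost rises, and her privacy cost falls by a fraction of at most $C\eta/2$. ∎
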